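# Frank-Wolfe with Greedy Compression: The Exact Price of TopK

Claude

*Autonomous unpublished manuscript*

## Abstract

In the distributed Frank-Wolfe method with the EF21 estimator, each worker sends $m$ of the $d$ coordinates of its gradient per round. The known rate is $d/m$ times slower than without compression, so it promises no saving. We determine the true slowdown on the simplex and the $\ell_1$-ball when the coordinates are chosen greedily. Apart from an exponentially decaying term, it is $1+\log^2(d/m)/m$ for convex local functions and $1+\sqrt d/m$ for general smooth ones. For constant step sizes and $m\ge2$, lower bounds match both compression terms. With randomly chosen coordinates, the slowdown really is $d/m$. In the convex case, the unmodified method therefore sends $\mathcal O(d\log(1/\varepsilon)+\varepsilon^{-1}\log^2 d)$ coordinates per worker instead of $\mathcal O(d/\varepsilon)$, for arbitrarily heterogeneous data. The proof shows that gradients move diffusively along Frank-Wolfe trajectories and combines this with the Rademacher-Menshov inequality. The same analysis improves the rates of the SAGA, L-SVRG and DIANA versions of Frank-Wolfe.

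## 1 INTRODUCTION

We study the problem
$$\min_{x\in\mathcal X}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where $\mathcal X\subset\mathbb R^d$ is convex and compact, and worker $i$ holds $f_i$. The Frank-Wolfe method (Frank and Wolfe, 1956; Jaggi, 2013) needs only linear minimization over $\mathcal X$. Given an estimate $g^k$ of $\nabla f(x^k)$, it performs
$$s^k\in\arg\min_{s\in\mathcal X}\langle g^k,s\rangle,\qquad x^{k+1}=(1-\eta_k)x^k+\eta_ks^k.\tag{2}$$

Nazykov et al. (2024) analyzed many estimators in (2) through one recursion for the Euclidean variance, and Nandhan et al. (2026) carried this analysis over to boosted steps. One of the methods of Nazykov et al. is `EF21 FW`, which uses the error feedback rule of Richtárik et al. (2021):
$$g_i^0=\nabla f_i(x^0),\qquad g_i^k=g_i^{k-1}+\mathcal C\big(\nabla f_i(x^k)-g_i^{k-1}\big),\qquad g^k=\frac1n\sum_{i=1}^n g_i^k.\tag{3}$$
The usual compressor $\mathcal C$ is TopK, which keeps the $m$ entries of largest magnitude. With $\delta=d/m$, their rate is $\mathcal O(\delta/K)$ after $K$ rounds. Messages are $\delta$ times shorter, but $\delta$ times as many are needed. Yet their experiments, which use TopK for logistic regression on an $\ell_1$-ball, show a benefit from compression.

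A similar gap is known for gradient descent. There EF21 is usually analyzed through the contraction parameter of $\mathcal C$ (see Thomsen et al., 2026, for tight results), and Richtárik et al. (2023) obtained a saving by assuming that features are rare. Frank-Wolfe offers another opening. On an $\ell_1$-ball, step (2) is affected only by the largest entry of $g^k-\nabla f(x^k)$, and the largest errors are the ones that TopK repairs. This suggests two questions:

> *1. Does greedy compression save communication in Frank-Wolfe, with no sparsity or similarity of the data?*
>
> *2. By exactly what factor does it slow the method down?*

### 1.1 Our contribution

• **A polylogarithmic price for convex local functions.** On the simplex and the $\ell_1$-ball, we replace the factor $\delta$ by $1+\log^2(2\delta)/m$ (Corollary 3.2). The algorithm and its step sizes are unchanged. When $1/\varepsilon\lesssim d$, the total communication is $\widetilde{\mathcal O}(d)$ bits per worker. Already for two workers, no protocol does better up to logarithms (Proposition 4.3).

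• **A square-root price without local convexity.** For smooth $f_i$, the factor is $1+\sqrt d/m$, whether or not $f$ is convex (Theorem 3.3).

• **Matching lower bounds.** Both $\log^2\delta/m$ and $\sqrt d/m$ are attained for constant step sizes and $m\ge2$ (Theorem 4.1). Random sparsification has the same contraction parameter as TopK but loses the full factor $\delta$ (Proposition 4.2). Hence no analysis based only on contraction can give our rates.

• **A unified analysis through Bregman divergences.** We bound the divergence between iterates $\tau$ steps apart by a quantity linear in $\tau$, where smoothness gives $\tau^2$ (Lemma 2.2). For convex summands, this also lowers the gradient complexity of `SAGA FW` and `L-SVRG FW` from $\widetilde{\mathcal O}(n+n^{2/3}/\varepsilon)$ to $\widetilde{\mathcal O}(n+\sqrt n/\varepsilon)$ (Corollary 3.5).

Section A contains further comparison with earlier work, and Section B contains all proofs.

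### 1.2 Technical preliminaries

**Notations.** The norm $\|\cdot\|$ is Euclidean, $e_j$ are the basis vectors, and $t_+=\max(t,0)$. The Bregman divergence and the Frank-Wolfe gap are
$$V_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle,\qquad \mathbf{gap}(y)=\max_{x\in\mathcal X}\langle\nabla f(y),y-x\rangle.$$
We write $f^*=\min_{\mathcal X}f$, $\Delta_k=f(x^k)-f^*$ and $G_k=\mathbf{gap}(x^k)$. For convex $f$ we have $\Delta_k\le G_k$. We set $x^k=x^0$ for $k<0$. Ties in (2) and in TopK are broken arbitrarily.

Assumptions 1.1 and 1.2 are in force throughout.

**Assumption 1.1.** The set $\mathcal X$ is convex and compact, with Euclidean diameter $D$ and $\ell_1$-diameter $D_1$.

Always $D\le D_1\le\sqrt d\,D$. For an $\ell_1$-ball $D_1=D$, and for the simplex $D_1=\sqrt2D$.

**Assumption 1.2.** On $\mathbb R^d$, the gradient of $f$ is $L$-Lipschitz and the gradient of $f_i$ is $L_i$-Lipschitz, with $L_i>0$.

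We put $\bar L=\frac1n\sum_iL_i$ and $L_{\max}=\max_iL_i$, and we may take $L\le\bar L$.

**Assumption 1.3.** Every $f_i$ is convex on $\mathbb R^d$.

Let $\rho\in(0,1/4]$. We call deterministic step sizes *$\rho$-regular* if
$$0<\eta_0\le\rho\qquad\text{and}\qquad 0\le1/\eta_{k+1}-1/\eta_k\le1/2\quad\text{for all }k.$$
Constant steps $\eta\le\rho$ are $\rho$-regular. So is the two-phase schedule used by Nazykov et al. (2024):
$$\eta_k=\rho\ \ (k<k_0),\qquad \eta_k=\frac2{2/\rho+k-k_0}\ \ (k\ge k_0),\qquad k_0=\lceil K/2\rceil.\tag{4}$$
It satisfies $\sum_{k<K}\eta_k\ge\rho K/2$ and $\eta_K\le4/K$. We call deterministic weights *$\rho$-slow* if $0<w_k\le w_{k+1}\le(1+\rho)w_k$ for all $k$.

## 2 MAIN THEOREMS

### 2.1 Unified assumption

We measure the error of $g^k$ by its effect on linear minimization:
$$\mathrm{err}_k=\max_{u,v\in\mathcal X}\langle g^k-\nabla f(x^k),u-v\rangle.$$
It is at most $D\|g^k-\nabla f(x^k)\|$, and also at most $D_1\|g^k-\nabla f(x^k)\|_\infty$.

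**Assumption 2.1.** There are $\rho\in(0,1/4]$, $C\ge0$ and $a_1,a_2,\ldots\ge0$ with
$$\Gamma:=\sum_{\tau\ge1}\tau(1+\rho)^\tau a_\tau<\infty$$
such that, for every $K$ and all $\rho$-slow weights,
$$\sum_{k<K}w_k\,\mathbb E(\mathrm{err}_k-C)_+^2\le\sum_{\tau\ge1}a_\tau\sum_{k<K}w_k\,\mathbb E\,V_f(x^k,x^{k-\tau}).$$

The coefficient $a_\tau$ measures the sensitivity of the estimator to changes over $\tau$ steps. The constant $C$ accounts for persistent errors such as rounding.

### 2.2 Convergence results

Put $\xi_k=\eta_k\,\mathrm{err}_k+\frac12LD^2\eta_k^2$. The next lemma holds for every realization of every estimator.

**Lemma 2.2.** *Let the step sizes be $\rho$-regular and the weights $\rho$-slow. For all $\tau,K\ge1$,*
$$\sum_{k<K}w_kV_f(x^k,x^{k-\tau})\le\tau(1+\rho)^\tau\Big[w_0G_0+\sum_{k<K}w_k(\eta_kG_k+\xi_k)\Big].$$

For convex functions, the divergence dominates the squared change of the gradient. So gradients move by about $\sqrt\tau$ in $\tau$ steps, as a random walk does. The speed of this motion is set by the gap, which is also the rate at which the method makes progress. The progress can therefore pay for the error.

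**Theorem 2.3.** *Let $f$ be convex, let Assumption 2.1 hold, and let the step sizes be $\rho$-regular. Then*
$$\mathbb E\Delta_K\le3G_0\exp\Big(-\frac34\sum_{k<K}\eta_k\Big)+4\eta_K\big(LD^2+5\Gamma\big)+3C.$$

Both statements are proved in Section B.2.

## 3 SPECIAL METHODS

### 3.1 Distributed methods with greedy compression

**EF21 FW, convex local functions.** With TopK, rule (3) stores an old value of each partial derivative. In each round it refreshes the $m$ stored values that are furthest from the current ones.

**Lemma 3.1.** *Under Assumption 1.3, the method (2)+(3) with TopK satisfies Assumption 2.1 with*
$$\rho=\frac1{4\delta},\qquad C=0,\qquad\Gamma\le720\,\bar LD_1^2\,\frac{\log_2^2(18\delta)}m.$$
*Suppose instead that the workers keep $g_i^k$ exactly, but send its initial and refreshed entries rounded to precision $\zeta$. Then the same holds with $C=D_1\zeta$.*

Substituting these parameters into Theorem 2.3 gives our main upper bound.

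**Corollary 3.2.** *Under Assumption 1.3, the method (2)+(3) with TopK and the schedule (4), $\rho=1/(4\delta)$, satisfies*
$$f(x^K)-f^*=\mathcal O\left(G_0\exp\Big(-\frac{3K}{32\delta}\Big)+\frac{LD^2}K+\frac{\bar LD_1^2}K\cdot\frac{\log^2(2\delta)}m\right).$$

Let $\varepsilon\le G_0/2$ and $\kappa=\bar LD_1^2/\varepsilon$. With $m=\lceil\log^2d\rceil$, accuracy $\varepsilon$ takes $\mathcal O(\delta\log(G_0/\varepsilon)+\kappa)$ rounds. Including the initial gradient, each worker sends
$$\mathcal O\big(d\log(G_0/\varepsilon)+\kappa\log^2d\big)\tag{5}$$
coordinates.

If the partial derivatives are bounded by $M$ on $\mathcal X$, we can take $\zeta=\varepsilon/(6D_1)$. A coordinate then costs $\mathcal O(\log(d+MD_1/\varepsilon))$ bits. On the simplex or the $\ell_1$-ball, the server replies with only the index of a vertex. For $\kappa\le d$, the whole run thus uses $\widetilde{\mathcal O}(d)$ bits per worker, counting both directions.

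**EF21 FW, general local functions.** Without Assumption 1.3, a smaller gain remains.

**Theorem 3.3.** *Consider the method (2)+(3) with TopK, and put*
$$\Gamma'=\tfrac12LD^2+\tfrac52\bar LDD_1\frac{\sqrt d}m.$$
*If $f$ is convex and the step sizes are $\frac1{4\delta}$-regular, then*
$$\Delta_K\le\Delta_0\exp\Big(-\frac34\sum_{k<K}\eta_k\Big)+4\eta_K\Gamma'.$$
*For possibly non-convex $f$ and any constant step $\eta\in(0,1]$,*
$$\min_{k<K}\mathbf{gap}(x^k)\le\frac{\Delta_0}{\eta K}+\eta\,\Gamma'.$$

See Section B.3 for the proofs.

### 3.2 Unbiased estimators with memory

The following methods keep vectors $h_i^k$, with $h_i^0=\nabla f_i(x^0)$. Write $u_i^k=\nabla f_i(x^k)-h_i^k$ and $h^k=\frac1n\sum_ih_i^k$. Let $S_k$ be a fresh uniform subset of $b$ indices. Let $\mathcal Q_i$ be fresh independent compressors with $\mathbb E\mathcal Q_i(u)=u$ and $\mathbb E\|\mathcal Q_i(u)-u\|^2\le\omega\|u\|^2$.

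| Method | $g^k-h^k$ | Memory update | $\nu$ | $p$ |
|---|---|---|---|---|
| `L-SVRG FW` | $\frac1b\sum_{i\in S_k}u_i^k$ | with probability $p$, all $h_i\gets\nabla f_i(x^k)$ | $1/b$ | any |
| `SAGA FW` | $\frac1b\sum_{i\in S_k}u_i^k$ | $h_i\gets\nabla f_i(x^k)$ for $i\in S_k$ | $1/b$ | $b/n$ |
| `DIANA FW` | $\frac1n\sum_i\mathcal Q_i(u_i^k)$ | $h_i\gets h_i+p\,\mathcal Q_i(u_i^k)$ | $\omega/n$ | $\frac1{1+\omega}$ |
| `Q-L-SVRG FW` | $\frac1n\sum_i\mathcal Q_i(u_i^k)$ | as in `L-SVRG FW` | $\omega/n$ | any |

**Lemma 3.4.** *Under Assumption 1.3, these methods satisfy Assumption 2.1 with $\rho=p/4$, $C=0$ and $\Gamma\le120\,\nu L_{\max}D^2/p$.*

**Corollary 3.5.** *Under Assumption 1.3, with the schedule (4) and $\rho=p/4$, these methods satisfy*
$$\mathbb E\Delta_K=\mathcal O\left(G_0\exp\Big(-\frac{3pK}{32}\Big)+\frac{D^2}K\Big[L+\frac\nu pL_{\max}\Big]\right).$$

The bounds of Nazykov et al. (2024), which do not need Assumption 1.3, have $\sqrt\nu/p$ in place of $\nu/p$. With $b=\lceil\sqrt n\rceil$ and $p=b/n$, `SAGA FW` and `L-SVRG FW` now need $\mathcal O(n\log(G_0/\varepsilon)+\sqrt nL_{\max}D^2/\varepsilon)$ gradients in expectation. In $n$ and $\varepsilon$, this matches the biased `SARAH FW` (Beznosikov et al., 2023). Likewise, `DIANA FW` keeps the uncompressed $1/K$ term up to $\omega\sim\sqrt n$ instead of $\omega\sim n^{1/3}$. The lemma is proved in Section B.4.

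## 4 LOWER BOUNDS

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $\mathcal X$ be the unit simplex or the unit $\ell_1$-ball. Let $m\ge2$, $\delta\ge128$ and $L>0$. Run (2)+(3) with TopK and any constant step $\eta\le1/(4\delta)$.*

*(a) For $n=1$, there are a convex $L$-smooth $f$ and a point $x^0$ such that*
$$G_k\ge\Delta_k\ge c\,\eta L\,\frac{\log^2\delta}m\qquad\text{for all }k.$$

*(b) For $n=2$, there are $L$-smooth $f_1,f_2$ with convex average and a point $x^0$ such that*
$$G_k\ge\Delta_k\ge c\,\eta L\,\frac{\sqrt d}m\qquad\text{for all }k.$$

Thus the compression terms in Lemma 3.1 and Theorem 3.3 are sharp, including the power of the logarithm. Also, Assumption 1.3 cannot be weakened to convexity of $f$.

The greedy choice is essential as well.

**Proposition 4.2.** *Let $n=1$, let $\mathcal X$ be the unit simplex, and let $\mathcal C$ keep $m$ uniformly random entries. There are a convex $1$-smooth quadratic and a point $x^0$ such that, for any step sizes in $[0,1]$,*
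$$\mathbb E\Delta_K\ge\frac\delta{8K}\qquad\text{whenever }2\delta\le K\le\delta d/8.$$

For $m=1$, this is the `JAGUAR` method of Nazykov et al. (2024), so the factor $d$ in its rate is necessary. Finally, the term linear in $d$ in (5) cannot be removed.

**Proposition 4.3.** *Let $n=2$ and $\varepsilon>0$. A protocol in which the server finds an $\varepsilon$-solution on the simplex with probability at least $2/3$, for all linear $f_1,f_2$, communicates $\Omega(d)$ bits in the worst case.*

The proofs are in Sections B.5 and B.6. Theorem 4.1 does not cover $m=1$ or decreasing step sizes, although the upper bounds do. We also leave open whether low-rank truncation on the nuclear-norm ball admits an analogue of Lemma 3.1.

## References

- J. Acharya, C. De Sa, D. Foster, K. Sridharan (2019). Distributed learning with sublinear communication. arXiv:1902.11259.
- A. Bellet, Y. Liang, A. Bagheri Garakani, M.-F. Balcan, F. Sha (2015). A distributed Frank-Wolfe algorithm for communication-efficient sparse learning. arXiv:1404.2644.
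- A. Beznosikov, D. Dobre, G. Gidel (2023). Sarah Frank-Wolfe: methods for constrained optimization with best rates and practical features. arXiv:2304.11737.
- Y. K. Cheung, R. Cole (2016). A unified approach to analyzing asynchronous coordinate descent and tatonnement. arXiv:1612.09171.
- P. Dietz, D. Sleator (1987). Two algorithms for maintaining order in a list. *STOC*.
- M. Frank, P. Wolfe (1956). An algorithm for quadratic programming. *Naval Res. Logist. Quart.* 3.
- E. Hazan, H. Luo (2016). Variance-reduced and projection-free stochastic optimization. arXiv:1602.02101.
- M. Jaggi (2013). Revisiting Frank-Wolfe: projection-free sparse convex optimization. *ICML*.
- G. Lan, Y. Zhou (2016). Conditional gradient sliding for convex optimization. *SIAM J. Optim.* 26.
- A. Lewko, M. Lewko (2012). Estimates for the square variation of partial sums of Fourier series and their rearrangements. *J. Funct. Anal.* 262.
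- N. Nandhan, A. Khademi, A. Silveti-Falls (2026). Boosted stochastic Frank-Wolfe for constrained nonconvex optimization. arXiv:2605.25255.
- R. Nazykov, A. Shestakov, V. Solodkin, A. Beznosikov, G. Gidel, A. Gasnikov (2024). Stochastic Frank-Wolfe: unified analysis and zoo of special cases. arXiv:2406.06788.
- Y. Nesterov (2004). *Introductory Lectures on Convex Optimization*. Kluwer.
- A. Razborov (1992). On the distributional complexity of disjointness. *Theoret. Comput. Sci.* 106.
- P. Richtárik, I. Sokolov, I. Fatkhullin (2021). EF21: a new, simpler, theoretically better, and practically faster error feedback. *NeurIPS*.
- P. Richtárik, E. Gasanov, K. Burlachenko (2023). Error feedback shines when features are rare. arXiv:2305.15264.
- D. B. Thomsen, A. Taylor, A. Dieuleveut (2026). A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594.

# Supplementary Material

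## A COMPARISON AND DETAILS

**Table 1.** Coordinates sent per worker to solve (1) with convex $f$ on an $\ell_1$-ball. All smoothness constants are taken equal, $\kappa=LD^2/\varepsilon\ge1$, and logarithms of $1/\varepsilon$ are omitted.

| Method | Reference | Needs convex $f_i$? | Coordinates |
|---|---|---|---|
| Frank-Wolfe | Frank and Wolfe (1956) | no | $d\kappa$ |
| Sliding with full gradients | Lan and Zhou (2016) | no | $d\sqrt\kappa$ |
| `MARINA FW` | Nazykov et al. (2024) | no | $d+\kappa(1+d/\sqrt n)$ |
| `EF21 FW` | Nazykov et al. (2024) | no | $d\kappa$ |
| `EF21 FW`, TopK | **Theorem 3.3** | no | $d+\kappa\sqrt d$ |
| `EF21 FW`, TopK | **Corollary 3.2** | yes | $d+\kappa\log^2d$ |

Up to logarithms, the last row improves even on the accelerated sliding method when $1\ll\kappa\ll d^2$. Communication sublinear in $d$ is possible in other models. Bellet et al. (2015) distribute the atoms instead of the summands, and Acharya et al. (2019) assume identically distributed data and bounded gradients.

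Several of our tools have precedents.

- Hazan and Luo (2016) bound the variance inside Frank-Wolfe by suboptimality. That bound does not improve when the stored gradient is recent, whereas Lemma 2.2 does.
- Lemma B.2 is the classical dyadic argument of Rademacher and Menshov, in its square-variation form (see Lewko and Lewko, 2012). The profile in Section B.5 is modeled on the Hilbert-kernel examples showing that their logarithm is sharp.
- A squared logarithm also arises in the analysis of cyclic coordinate descent (Cheung and Cole, 2016).
- Refreshing the worst entries resembles greedy play in a cup game (Dietz and Sleator, 1987). The proof of Theorem 3.3 is a total-mass argument of that kind.
- Proposition 4.2 builds on the sparsity example of Jaggi (2013), and Proposition 4.3 is a standard disjointness reduction.

## B PROOFS

### B.1 Technical facts

**Lemma B.1** (Nesterov, 2004, Lemma 1.2.3 and Theorem 2.1.5). *If $\varphi$ is $L$-smooth on $\mathbb R^d$, then $V_\varphi(x,y)\le\frac L2\|x-y\|^2$. If it is also convex, then $\|\nabla\varphi(x)-\nabla\varphi(y)\|^2\le2LV_\varphi(x,y)$.*

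**Lemma B.2.** *Let $y_0,\dots,y_N$ be real numbers, let $N<2^\Lambda$ for an integer $\Lambda$, and let $0\le k_0<\dots<k_r\le N$. Then*
$$\sum_{l=1}^r(y_{k_l}-y_{k_{l-1}})^2\le2\Lambda\sum_{\ell=0}^{\Lambda-1}\ \sum_{1\le i\le N/2^\ell}\big(y_{i2^\ell}-y_{(i-1)2^\ell}\big)^2.$$

**Proof:** Split $[k_{l-1},k_l]$ into its maximal dyadic subintervals $[(i-1)2^\ell,i2^\ell]$. There are at most two of each length, hence at most $2\Lambda$ in total. Apply the Cauchy-Schwarz inequality, and note that different $l$ use different dyadic intervals. $\square$

### B.2 Unified main theorem

Let $\hat s$ minimize $\langle\nabla f(x^k),\cdot\rangle$ over $\mathcal X$. Since $\langle g^k,s^k-\hat s\rangle\le0$, we have $\langle\nabla f(x^k),s^k-x^k\rangle\le-G_k+\mathrm{err}_k$. Lemma B.1 then gives
$$\Delta_{k+1}\le\Delta_k-\eta_kG_k+\xi_k.\tag{6}$$

**Proof of Lemma 2.2:** Let $t=(k-\tau)_+$. By (2), we can write $x^k=(1-\lambda)x^t+\lambda\bar s$ with $\bar s\in\mathcal X$ and
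$$\lambda=1-\prod_{j=t}^{k-1}(1-\eta_j)\le\min(1,\tau\eta_t).$$
Using (6) and $G_j\ge0$,
$$V_f(x^k,x^t)=f(x^k)-f(x^t)+\lambda\langle\nabla f(x^t),x^t-\bar s\rangle\le\sum_{j=t}^{k-1}\xi_j+\lambda G_t.$$
Multiply by $w_k$, use $w_k\le(1+\rho)^\tau w_j$ for $t\le j\le k$, and sum over $k<K$. Each $\xi_j$ occurs at most $\tau$ times. For $k\ge\tau$ we use $\lambda G_t\le\tau\eta_tG_t$, and each $t$ occurs once. For the at most $\tau$ remaining indices we use $\lambda G_0\le G_0$. $\square$

**Proof of Theorem 2.3:** Let $w_{-1}=1$ and $w_k=w_{k-1}/(1-\frac34\eta_k)$. For $\eta\le1/4$ we have $(1-\frac34\eta)^{-1}\le1+\eta$. So these weights are $\rho$-slow, and $w_0\le2$. Put
$$S=\sum_{k<K}w_k\eta_k\mathbb EG_k,\qquad\Xi=\sum_{k<K}w_k\mathbb E\xi_k,\qquad U=\sum_{k<K}w_k\eta_k^2.$$
These are finite by compactness and Assumption 2.1.

Since $\Delta_k\le G_k$, inequality (6) gives $\Delta_{k+1}\le(1-\frac34\eta_k)\Delta_k-\frac14\eta_kG_k+\xi_k$. Multiplying by $w_k$ and summing,
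$$w_{K-1}\mathbb E\Delta_K+S/4\le\Delta_0+\Xi.\tag{7}$$

The weights satisfy
$$\frac1{w_{K-1}}\le\exp\Big(-\frac34\sum_{k<K}\eta_k\Big),\qquad\sum_{k<K}w_k\eta_k\le\frac43w_{K-1},\qquad U\le4\eta_Kw_{K-1}.\tag{8}$$
The first inequality is immediate. The second follows from $\frac34w_k\eta_k=w_k-w_{k-1}$. For the third, note that $U/w_{K-1}=u_K$, where $u_0=0$ and $u_{k+1}=(1-\frac34\eta_k)u_k+\eta_k^2$. If $u_k\le4\eta_k$, then by regularity
$$u_{k+1}\le4\eta_k(1-\eta_k/2)\le\frac{4\eta_k}{1+\eta_k/2}\le4\eta_{k+1}.$$

By (7), $S\le4G_0+4\Xi$. Assumption 2.1 and Lemma 2.2 therefore give
$$\sum_{k<K}w_k\mathbb E(\mathrm{err}_k-C)_+^2\le\Gamma(w_0G_0+S+\Xi)\le\Gamma(6G_0+5\Xi).$$
By the Cauchy-Schwarz inequality and (8),
$$\Xi\le\tfrac12LD^2U+\tfrac43Cw_{K-1}+\sqrt{U\Gamma(6G_0+5\Xi)}.$$
The square root is at most $\frac52U\Gamma+\frac1{10}(6G_0+5\Xi)$. Rearranging,
$$\Xi\le(LD^2+5\Gamma)U+\tfrac65G_0+\tfrac83Cw_{K-1}.$$
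Insert this into (7), divide by $w_{K-1}$, and apply (8). $\square$

### B.3 Greedy compression

Fix a worker $i$ and drop its index. Put
$$v^k=\nabla f_i(x^k),\qquad c^k=g^k-g^{k-1},\qquad\theta_k=\|v^k-g^k\|_\infty.$$
Each of the $m$ transmitted entries is at least as large in magnitude as every entry left behind. Hence
$$\|c^k\|^2\ge m\theta_k^2,\qquad\|c^k\|_1\ge m\theta_k.\tag{9}$$

**Proof of Lemma 3.1:** Let $W=\lceil8\delta\rceil\le9\delta$ and $\Lambda=\lfloor\log_2W\rfloor+1\le\log_2(18\delta)$. For $k\le0$, set $v^k=g^k=v^0$ and $w_k=w_0$. Then $c^k=0$ and $\theta_k=0$ for these $k$.

*One window.* For an integer $t<K$, let $I_t=\{k:\ t<k\le t+W,\ k<K\}$. Suppose coordinate $j$ is sent at the times $k_1<\dots<k_r$ in $I_t$, and put $k_0=t$. Then
$$|c_j^{k_1}|\le\theta_t+|v_j^{k_1}-v_j^{k_0}|,\qquad c_j^{k_l}=v_j^{k_l}-v_j^{k_{l-1}}\quad(l\ge2).$$
Therefore
$$\sum_{k\in I_t}(c_j^k)^2\le2\theta_t^2+2\sum_{l=1}^r\big(v_j^{k_l}-v_j^{k_{l-1}}\big)^2.$$
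The times $k_l$ depend on $j$, but the right-hand side of Lemma B.2 does not involve them. We apply that lemma, sum over $j$, and use (9):
$$m\sum_{k\in I_t}\theta_k^2\le2d\,\theta_t^2+4\Lambda\sum_{\ell<\Lambda}\ \sum_{k\in I_t,\ 2^\ell\mid k-t}\|v^k-v^{k-2^\ell}\|^2.\tag{10}$$

*All windows.* Multiply (10) by $w_t$ and sum over all $t<K$. Since $W\ge2/\rho$, we have $(1+\rho)^W\ge4$. The coefficient of $\theta_k^2$ on the left is thus
$$m\sum_{l=1}^Ww_{k-l}\ge mw_k\,\frac{1-(1+\rho)^{-W}}\rho\ge3d\,w_k.$$
This absorbs the first term on the right. In the second term, a pair $(k,\ell)$ occurs for at most $W2^{-\ell}$ values of $t$, each with $w_t\le w_k$. As $W/d\le9/m$, we obtain
$$\sum_{k<K}w_k\theta_k^2\le\frac{36\Lambda}m\sum_{\ell<\Lambda}2^{-\ell}\sum_{k<K}w_k\|v^k-v^{k-2^\ell}\|^2.\tag{11}$$

*All workers.* Restore the index $i$. By the Cauchy-Schwarz inequality,
$$\mathrm{err}_k^2\le D_1^2\Big(\frac1n\sum_i\theta_{i,k}\Big)^2\le\bar LD_1^2\cdot\frac1n\sum_i\frac{\theta_{i,k}^2}{L_i}.$$
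By Lemma B.1,
$$\frac1n\sum_i\frac1{L_i}\|\nabla f_i(x)-\nabla f_i(y)\|^2\le2V_f(x,y).$$
Together with (11), these give Assumption 2.1 with
$$a_{2^\ell}=\frac{72\Lambda\bar LD_1^2}{m\,2^\ell}\quad(0\le\ell<\Lambda)$$
and all other $a_\tau$ equal to zero. Since $(1+\rho)^W\le e^{9/4}<10$, we get $\Gamma\le720\Lambda^2\bar LD_1^2/m$.

With rounding, the server's estimate differs from $\frac1n\sum_ig_i^k$ by at most $\zeta$ in each entry. The same bounds then apply to $(\mathrm{err}_k-D_1\zeta)_+$. $\square$

**Proof of Theorem 3.3:** Let $E_k=\|v^k-g^k\|_1$, so that $E_0=0$. The vectors $v^k-g^k$ and $c^k$ have disjoint supports and sum to $v^k-g^{k-1}$. Hence
$$E_k+\|c^k\|_1\le E_{k-1}+\|v^k-v^{k-1}\|_1\le E_{k-1}+\sqrt d\,L_iD\eta_{k-1}.$$
By (9), $\|c^k\|_1\ge m\theta_k\ge E_k/\delta$. Therefore
$$\Big(1+\frac1{2\delta}\Big)E_k+\frac m2\theta_k\le E_{k-1}+\sqrt d\,L_iD\eta_{k-1}.$$

For $\frac1{4\delta}$-slow weights and non-increasing steps, $w_k\eta_k\le(1+\frac1{4\delta})w_{k-1}\eta_{k-1}$. Multiply the last display by $w_k\eta_k$ and sum over $1\le k<K$. The terms $E_k$ on the left dominate those on the right, which leaves
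$$\sum_{k<K}w_k\eta_k\theta_k\le\frac{5\sqrt d\,L_iD}{2m}\sum_{k<K}w_k\eta_k^2.$$
Averaging over workers gives $\sum_{k<K}w_k\xi_k\le\Gamma'\sum_{k<K}w_k\eta_k^2$.

For convex $f$, take the weights of Section B.2 and apply (7) and (8), which do not depend on Assumption 2.1. For general $f$, take $w_k=1$ and sum (6). $\square$

### B.4 Unbiased estimators with memory

**Proof of Lemma 3.4:** Let $\mathbb E_k$ denote expectation over the fresh randomness of step $k$. The usual variance formulas for sampling and for independent compression show that all four methods satisfy
$$\mathbb E_k\|g^k-\nabla f(x^k)\|^2\le\frac\nu n\sum_i\|u_i^k\|^2,$$
$$\mathbb E_kh_i^{k+1}=h_i^k+pu_i^k,\qquad\mathbb E_k\|h_i^{k+1}-\mathbb E_kh_i^{k+1}\|^2\le p(1-p)\|u_i^k\|^2.$$

The age of the memory is correlated with the trajectory, so we compare the memory with an average that has deterministic coefficients. Fix $i$, write $v^k=\nabla f_i(x^k)$, and set
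$$\mu^k=\sum_{\tau\ge1}p(1-p)^{\tau-1}v^{k-\tau}.$$
Then $\mu^0=h_i^0$ and $\mu^{k+1}=(1-p)\mu^k+pv^k$.

Let $N_k=\mathbb E\|h_i^k-\mu^k\|^2$ and $Y_k=\mathbb E\|v^k-\mu^k\|^2$. Young's inequality gives $\mathbb E\|u_i^k\|^2\le\frac32N_k+3Y_k$. Hence
$$N_{k+1}\le(1-p)^2N_k+p(1-p)\big(\tfrac32N_k+3Y_k\big)\le(1-p/2)N_k+3pY_k.$$
Multiply by $w_{k+1}\le(1+p/4)w_k$ and sum, using $N_0=0$. This yields $\sum_{k<K}w_kN_k\le15\sum_{k<K}w_kY_k$, and so
$$\sum_{k<K}w_k\mathbb E\|u_i^k\|^2\le26\sum_{k<K}w_kY_k.$$

By Jensen's inequality and Lemma B.1,
$$Y_k\le2L_{\max}\sum_{\tau\ge1}p(1-p)^{\tau-1}\,\mathbb EV_{f_i}(x^k,x^{k-\tau}).$$
Averaging over $i$ gives Assumption 2.1 with $a_\tau=52\nu L_{\max}D^2p(1-p)^{\tau-1}$. Finally, for $\rho=p/4$,
$$\sum_{\tau\ge1}\tau(1+\rho)^\tau p(1-p)^{\tau-1}=\frac{p(1+\rho)}{\big(1-(1-p)(1+\rho)\big)^2}\le\frac{20}{9p}.\qquad\square$$

### B.5 Proof of Theorem 4.1

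It suffices to treat the simplex. To pass to the $\ell_1$-ball, subtract a large multiple of $\sum_jx_j$ from every $f_i$. This does not change the inputs of TopK. It makes all entries of $g^k$ negative, so the trajectory is the same. Differences of values on the simplex are also unchanged.

We will make the method cycle through $T$ vertices, holding each for $\tau$ rounds. Within each phase, decoy coordinates use all the communication, so the server does not learn that it should switch. A better vertex is never selected once the cycle starts. Auxiliary notation in this section is local to it.

Let $T\ge8$ be a multiple of $8$, let $\tau\ge1$ be an integer, and suppose $P:=T\tau\le\delta/2$. Put
$$q=1-\eta,\qquad r=q^\tau,\qquad h=1-r.$$
Since $P\eta\le1/8$, we have
$$q^P\ge\tfrac78,\qquad\tfrac78\tau\eta\le h\le\tau\eta,\qquad hT\le\tfrac18.$$

**Step 1: the periodic orbit.** Phase $j$ consists of the times $j\tau\le t<(j+1)\tau$. Indices in $\mathbb R^T$ are taken modulo $T$. Let $\hat y(t)\in\mathbb R^T$ be the unique $P$-periodic solution of
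$$\hat y(t+1)=q\hat y(t)+\eta e_{\lfloor t/\tau\rfloor}.$$
Its entries are positive, sum to one, and are time shifts of one another. Entry $j$ strictly increases in phase $j$ and strictly decreases in the other phases. Modulo $P$, it attains its minimum $Y_-$ only at $t=j\tau$, and its maximum $Y_+=rY_-+h$ only at $t=(j+1)\tau$.

At $t=0$, the entries are $r^iY_+$ for $0\le i<T$. Their mean is $1/T$, so $Y_-\ge7/(8T)$. Consecutive ones differ by at least $hY_-$, so
$$\frac1T-Y_-\ge\frac{T-1}2\,hY_->\frac h4.$$

Let $\Pi$ be the orthogonal projector onto $\mathbf 1^\perp$. Put $v(t)=\Pi\hat y(t)$, $v_\pm=Y_\pm-1/T$ and $R=v_+-v_-$. Then
$$v_-<-h/4<0<v_+,\qquad\|v(t)\|_\infty\le R\le h.\tag{12}$$

**Step 2: the decoy signals.** Define
$$\Psi(\theta)=\sum_{l\text{ odd},\ 0<l<T/4}\frac{\cos l\theta}l,\qquad H=\Psi(\pi/T),\qquad\psi_j=\frac1H\Psi\Big(\frac{(2j-1)\pi}T\Big).$$
Every cosine in $H$ is at least $1/\sqrt2$. Thus $H\ge\frac1{2\sqrt2}\ln(T/4+1)\ge\frac16\ln T$.

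The function $\Psi$ is even and satisfies $\Psi(\theta+\pi)=-\Psi(\theta)$. It strictly decreases on $[0,\pi]$, because $\Psi'(\theta)=-\sin^2(T\theta/8)/\sin\theta$. Therefore
$$\psi_0=\psi_1=1,\qquad\psi_{T/2}=\psi_{T/2+1}=-1,\qquad|\psi_j|<1\text{ otherwise}.$$

For $0\le i<T/2$, define $b^i\in\mathbb R^T$ and a signal $\phi_i$ by
$$b^i_j=\frac{\psi_{j-i+1}-r\psi_{j-i}}h,\qquad\phi_i(t)=\langle b^i,v(t)\rangle.$$
Since $b^i\perp\mathbf1$, we have $\phi_i((j+1)\tau)=r\phi_i(j\tau)+hb_j^i$. The sequence $\psi_{j-i}$ solves the same recursion. Both sequences are periodic and $r<1$, so $\phi_i(j\tau)=\psi_{j-i}$.

At times strictly between $j\tau$ and $(j+1)\tau$, the vector $v(t)$ is a strict convex combination of its two endpoint values. Hence, modulo $P$,
$$\phi_i=1\text{ on }[i\tau,(i+1)\tau],\qquad\phi_i=-1\text{ on }\tfrac P2+[i\tau,(i+1)\tau],\qquad|\phi_i|<1\text{ elsewhere}.\tag{13}$$

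The vectors $b^i$ are columns of a circulant matrix. Its nonzero eigenvalues occur at the frequencies $\pm l$ present in $\Psi$. Their moduli are
$$\frac1{hH}\cdot\frac T{2l}\,\big|e^{2\pi\mathrm il/T}-r\big|\le\frac{\pi+hT/2}{hH}\le\frac4{hH}.\tag{14}$$
The factor $1/H$ here is the source of the logarithm in the theorem.

Put $\lambda_k=(1-q^k)/(1-q^P)$. The signals take finitely many values, so we can choose $\gamma\in[\lambda_{P-1},1)$ with two properties:

- every non-extreme value of $v_j(t)$ is within $\gamma R$ of both $v_-$ and $v_+$;
- every non-extreme value of $\phi_i(t)$ is within $2\gamma$ of both $-1$ and $1$.

Fix $R_1,R_2$ with $\gamma R<R_2<R_1<R$.

**Step 3: the function.** We use the following coordinates:

- a *clock* $\alpha$ and a *target* $\beta$;
- $T$ *controls* $y$;
- *decoys* $z$, in $T/2$ groups of size $m\tau-2$;
- $mP$ *blockers*.

Their number is $2+\frac32mP\le d$. The remaining coordinates are padding. The clock and the blockers serve only to lead the method from its exact initialization into the cycle.

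Let the matrix $B$ have the column $\frac12R_1b^i$ for each decoy in group $i$. By (14), $\|B\|\le2\sqrt{m\tau}/H$. For $\chi\in\{0,1\}$, put
$$F_0(x)=\tfrac12\|\Pi y\|^2+\langle\Pi y,Bz\rangle+\tfrac\chi2\|Bz\|^2-\tfrac h4\beta+\sigma(x),$$
where $\sigma(x)$ is the sum of all coordinates except $\beta$ and $y$. When $z=0$ and $\Pi y=v(t)$, the partial derivatives of $F_0$ are
$$v_j(t)\ \text{ for control }j,\qquad1+\tfrac12R_1\phi_i(t)\ \text{ for a decoy in group }i.\tag{15}$$

Let $x^0$ have $\alpha=\frac12$, $y=q^{-P}v(0)+\frac1{2T}\mathbf1$, and all other entries zero. It lies in the simplex by (12). Put
$$\bar x^k=q^kx^0+(1-q^k)e_\beta.$$
At $\bar x^P$ we have $\Pi y=v(0)$.

Let $\hat g$ be the vector on the coordinates $(y,z)$ that equals $v_+$ on every control and $1-R_1/2$ on every decoy. Put $A=2h\sqrt{mP}\ge8R$. Define two vectors, whose unspecified entries are zero:

- $p$ equals $A$ on the clock and $\hat g-\nabla_{(y,z)}F_0(x^0)$ on $(y,z)$;
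- $p'$ equals $A$ on the clock and $R_2$ on every blocker.

The $mP/2$ entries of $p$ on $(y,z)$ have magnitude at most $2R$. Hence both $a=p$ and $a=p'$ satisfy
$$\|a\|^2\le2A^2,\qquad\langle a,x^0\rangle\ge\tfrac12A-R\ge\tfrac38A,\qquad\langle a,\bar x^k\rangle=q^k\langle a,x^0\rangle.$$

Define
$$J_{a,N}(x)=\frac{\langle a,x-\bar x^N\rangle_+^2}{2\langle a,x^0-\bar x^N\rangle},\qquad F=F_0+J_{p,P}+J_{p',P-1}.$$
Both added terms are convex, and
$$\nabla J_{a,N}(\bar x^k)=\frac{(q^k-q^N)_+}{1-q^N}\,a.\tag{16}$$
For $N\in\{P-1,P\}$, we have $\langle a,x^0-\bar x^N\rangle\ge\frac78N\eta\cdot\frac38A\ge P\eta A/4$. So each added term has smoothness constant at most $8A/(P\eta)\le16\sqrt{m\tau/T}$.

In Steps 4 and 5 we run the method on $F$ with one worker. The *discrepancy* of a coordinate is the distance between its current partial derivative and its stored value, before transmission. The target always stores $-h/4$. Along the trajectory below, all coordinates other than the target and the controls have positive partial derivatives, so step (2) never selects them.

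**Step 4: the first $P$ rounds.** We show by induction that $s^k=e_\beta$ for $k<P$, and that no control or decoy is sent in these rounds. Suppose $x^k=\bar x^k$. By (16), the gradient on $(y,z)$ is
$$(1-\lambda_k)\hat g+\lambda_k\nabla_{(y,z)}F_0(\bar x^P).$$
In particular, the initial stored vector on these coordinates is $\hat g$, and their discrepancies are at most $\lambda_kR$.

For $1\le k\le P-1$, a blocker that has never been sent has discrepancy $R_2\lambda_k/\lambda_{P-1}>\lambda_kR$. These rounds have only $m(P-1)$ transmission slots, so at least $m$ blockers remain unsent throughout. Thus no control or decoy is sent. All controls keep storing $v_+>0$, and so $s^k=e_\beta$. We conclude that $x^P=\bar x^P$.

**Step 5: the cycle.** Write $t=k-P$. We show, round by round, that in phase $j$ the method selects the vertex of control $j$.

As long as this holds, $\Pi y^k=v(t)$, and $x^k$ is a convex combination of $\bar x^P$ and control vertices. Each control vertex $e$ satisfies
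$$\langle p,e\rangle\le2R\le\tfrac78\cdot\tfrac38A\le\langle p,\bar x^P\rangle,\qquad\langle p',e\rangle=0\le\langle p',\bar x^P\rangle\le\langle p',\bar x^{P-1}\rangle.$$
So both added terms have zero gradient at $x^k$. The gradient on $(y,z)$ is given by (15), and all other partial derivatives are constant.

Say that phase $j$ *belongs* to the decoy group $j\bmod T/2$. We claim that at the start of each phase $j\ge1$:

1. control $j-1$ stores $v_-$, and all other controls store $v_+$;
2. each decoy stores its extreme value from the latest phase belonging to its group;
3. the clock and the blockers have discrepancy at most $R_2$.

Here phases are extended periodically to negative indices. With this convention, $\hat g$ satisfies property 2 for $j=0$.

Call a control or a decoy *due* if its partial derivative is at the extreme opposite to its stored value. A due control has discrepancy $R$, and a due decoy has discrepancy $R_1$. Any other control or decoy that stores an extreme value has discrepancy at most $\gamma R$.

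*Phases $j\ge1$.* Assume properties 1–3. By Step 1, controls $j-1$ and $j$ are due in the first round of the phase, and no control is due later in the phase. By (13), the due decoys are exactly the $m\tau-2$ members of the group to which the phase belongs. They remain due until they are sent.

Since $m\ge2$, both controls are sent in the first round. The due decoys then fill all the remaining $m\tau-2$ slots of the phase. Throughout the phase, control $j$ is the only control storing $v_-$, so by (12) it is selected. Properties 1–3 hold for $j+1$.

*Phase $0$.* All controls store $v_+$, so the due coordinates are control $0$ and $m\tau-2$ decoys. All blockers have discrepancy at most $R_2$, and the unsent ones have exactly $R_2$. Apart from the due coordinates, only the clock can exceed $R_2$.

Thus control $0$ is among the two largest discrepancies and is sent at once. The $m\tau$ slots go to all the due coordinates and to one more coordinate. That coordinate is the clock if its discrepancy exceeds $R_2$. Otherwise it is the clock or a blocker, since $R_2>\gamma R$. Control $0$ is selected throughout, and properties 1–3 hold for $j=1$.

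**Step 6: conclusion.** For every $k$, we have $z^k=0$ and $\beta^k\le1-q^P\le1/8$. Hence $F(x^k)\ge-h/32$. On the other hand, $F(e_\beta)=-h/4$. Therefore
$$F(x^k)-F(e_\beta)\ge\tfrac7{32}h\ge\tfrac16\tau\eta.\tag{17}$$
Multiplying the objective by a positive constant does not change the trajectory.

*(a)* Take $\chi=1$ and $T=\tau=8\lfloor\sqrt{\delta/128}\rfloor$. Then $P\le\delta/2$ and $\delta\le T^3$. The quadratic part of $F_0$ is $\frac12\|\Pi y+Bz\|^2$, so $F$ is convex. Its smoothness constant is at most
$$L_0=1+\|B\|^2+32\sqrt m=\mathcal O\big(mT/\log^2T\big).$$
For $f=(L/L_0)F$, inequality (17) gives $\Delta_k\ge LT\eta/(6L_0)\ge c\,\eta L\log^2\delta/m$.

*(b)* Take $\chi=0$, $T=8$ and $\tau=\lfloor\delta/16\rfloor$. Give the first worker $F$ and the second worker $F'(x)=-\langle\Pi y,Bz\rangle$. Their average is convex. Both have smoothness constant at most
$$L_0=1+\|B\|+32\sqrt{m\tau/8}=\mathcal O(\sqrt{m\tau}).$$

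Along the trajectory above, $\nabla F'$ is supported on the decoys, and its entries have magnitude at most $h\le1/64$. So the averaged decoy entries remain positive, whatever the second worker sends. The trajectory is therefore unchanged.

Finally, $F'$ vanishes at every $x^k$ and at $e_\beta$. After scaling both functions by $L/L_0$, inequality (17) gives
$$\Delta_k\ge\frac{L\tau\eta}{12L_0}\ge c\,\eta L\sqrt{\frac\delta m}=c\,\eta L\frac{\sqrt d}m.\qquad\square$$

### B.6 Remaining lower bounds

**Proof of Proposition 4.2:** Take $x^0=e_1$ and
$$f(x)=\tfrac12\|x\|^2+\zeta\sum_jjx_j,\qquad\zeta=\frac1{2d^2}.$$
Evaluating at the uniform vector shows that $f^*\le1/d$. Every stored value satisfies $g_j^k\ge j\zeta$.

Let $N_k$ be the largest $j$ whose stored value has differed from $j\zeta$ at some time up to $k$. Then $N_0=1$. Step (2) at time $k$ selects an index at most $N_k+1$, so $x^{k+1}$ is supported on the first $N_k+1$ coordinates.

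It follows that $N_{k+1}\le N_k+1$, with equality only if coordinate $N_k+1$ is sampled. This has conditional probability at most $1/\delta$, so $\mathbb EN_K\le1+K/\delta$. By the Cauchy-Schwarz and Jensen inequalities,
$$\mathbb E\Delta_K\ge\mathbb E\frac1{2(N_K+1)}-\frac1d\ge\frac1{2(2+K/\delta)}-\frac1d.$$
In the stated range of $K$, this is at least $\frac\delta{4K}-\frac\delta{8K}=\frac\delta{8K}$. $\square$

**Proof of Proposition 4.3:** We use the following theorem of Razborov (1992). Two parties hold sets $A_1,A_2\subset\{1,\dots,d\}$ with $|A_1\cap A_2|\le1$. Deciding whether the sets intersect, with success probability at least $2/3$, requires $\Omega(d)$ bits.

Let $f_i(x)=-10\varepsilon\sum_{j\in A_i}x_j$. If $A_1\cap A_2=\{j\}$, then $f^*=-10\varepsilon$, while $f(x)\ge-5\varepsilon(1+x_j)$ on the simplex. So every $\varepsilon$-solution has $x_j\ge4/5$.

The server announces the index of the largest entry of its output, and each worker reports whether that index lies in its set. This decides intersection with $\mathcal O(\log d)$ extra bits. Since one party can simulate the server, the protocol must use $\Omega(d)$ bits. $\square$
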